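# Sharp Certified Gaps for Real-Time Bid Acceptance with Relocating, Clock-Constrained Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

A carrier gives each arriving load to at most one truck. The load moves the truck and changes its clocks, and the new state decides which loads the truck can take next. A Lagrangian relaxation bounds the best possible profit, so it certifies any policy after the fact. We determine how strong a certificate can be promised in advance.

We study long-run average reward under stationary Poisson demand. Trucks may all differ, have arbitrary finite state spaces, and can wait without changing state. Let $d$ be the largest number of load types that one state can serve.

There are three results. An explicit real-time policy is always within a factor $(1+o(1))\ln d/\ln\ln d$ of the Lagrangian bound, whatever the fleet size, network, number of states or mixing time (Theorem 1). This factor is the true worst-case gap, including the leading constant (Theorem 2). Unless P = NP, no polynomial-time bound improves that constant (Theorem 3).

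We also determine when the certificate is nearly exact. If each truck in the relaxation waits for loads at most a fraction $\iota$ of the time, the relative gap is $O((\iota\ln d)^{1/3})$ as $\iota\ln d\to0$. The cube root cannot be improved.

## 1 Introduction

Chandrasekaran (2026) models truckload bid acceptance as a weakly coupled dynamic program whose resources relocate and carry clocks. That paper asks how near to optimal a real-time policy can be, and whether this can be certified. It pairs a dual-price policy with a Lagrangian bound. It proves asymptotic optimality when idle trucks are plentiful and clocks never bind, and it exhibits a three-truck instance with a duality gap of at least 8.5%. It leaves open what happens when capacity and clocks bind, and it proposes tighter bounds as the next goal.

The difficulty is that contention compounds. Trucks in different states compete for one load, and the loser misses the state that the load would have led to. Each conflict also correlates the competitors. Over a long horizon, these correlations may leave the fleet far from the independent trucks that the relaxation describes.

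We therefore ask: **what fraction of the Lagrangian bound can always be earned, and can any efficient bound do better?** We answer both questions in steady state. Two parameters matter: the *width* $d$ and the *waiting share* $\iota$. Put $\theta=\iota\ln d$.

| Regime | Worst ratio of relaxed value to optimal value |
|---|---|
| All instances, $d\to\infty$ | $(1+o(1))\ln d/\ln\ln d$ |
| $\theta\to\infty$ | $(1+o(1))\,\theta/\ln\theta$ |
| $\theta\to0$ and $d\ge\iota^{-3}$ | $1+\Theta(\theta^{1/3})$ |

The contributions are as follows.

1. **Policy (§3).** Waiting trucks normally act almost independently. When too many want one load type, some form a stack for that type. Stacks form and dissolve reversibly, so the fleet has an explicit stationary law.
2. **Certificate (§4).** Each truck executes its part of the relaxed solution in exactly the right proportions, only more slowly. Bounding the slowdown gives every upper bound in the table. No subcriticality, nondegeneracy or clock-slack condition is used.
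3. **Limits of the relaxation (§5).** Matching lower bounds hold with identical trucks, deterministic transitions and rewards in $\{0,1\}$.
4. **Limits of efficient certificates (§6).** The approximation threshold of the optimal value is $(1\pm o(1))\ln d/\ln\ln d$.

### 1.1 Related work

**Relocating resources.** For $K$ identical vehicles and $n$ locations without travel times, static pricing earns a fraction $K/(K+n-1)$ of the optimum (Waserhole and Jost, 2016; Banerjee et al., 2022). The closest result to ours is by Elmachtoub and Shi (2026), who prove a tight guarantee of at least $1/2$ on every network, with travel times. There an idle vehicle's state is its location, so vehicles that compete for a request are interchangeable. We let competitors differ in feasibility, reward and next state. Theorem 2 shows that no constant guarantee against the relaxation survives this change. Their bound remains the better one in their model.

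**Weakly coupled DPs.** Lagrangian decomposition goes back to Hawkins (2003) and Adelman and Mersereau (2008). For average reward, Zhang et al. (2025) prove an $O(1/\sqrt K)$ gap with heterogeneous subproblems, and Hong et al. (2026) study $O(1/K)$ gaps. Gurushankar (2026) uses a linear program like ours to prove mean-field optimality for reusable servers. These are large-system results. The first, for example, fixes the number of constraints and bounds the mixing times. We need neither restriction, but we do use the ability to wait.

**Product forms.** Reversibility and last-come-first-served stacks are classical (Kelly, 1979). So is the design of service rates through a balance function (Bonald and Proutière, 2003). Aminian et al. (2026) build contention resolution schemes around a stationary law. Our starting point is the store-and-forward allocation (see Shah et al., 2014), whose delay adds over the resources a job uses and so grows linearly in $d$. Our new step is to forbid short stacks while keeping a product form.

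**Congestion and hardness.** The function $\ln d/\ln\ln d$ is familiar from static randomized rounding (Raghavan and Thompson, 1987). Our lower bounds embed static constructions into truck clocks. They adapt congestion gap examples (Leighton et al., 1998) and random games without sparse near-optimal strategies (Klein and Young, 2015). The reduction uses the partition systems of Feige (1998) and agreement soundness as in Moshkovitz (2015). Bhattacharya et al. (2013) applied partition systems to static congestion.

## 2 Model

### 2.1 Resources, requests, and controlled relocation

There are finitely many load types $\ell$, arriving as independent Poisson processes of rates $\Lambda_\ell>0$. Truck $k\in\{1,\dots,K\}$ has a finite state space. A state may record the market, the clocks, the equipment and anything else.

In state $x$, an idle truck has a nonempty finite set of actions. An action is either a feasible load type or a *solo move*, such as a rest or an empty drive. Action $a$ earns $r_k(x,a)\in\mathbb R$ and starts a trip of length $\tau_k(x,a)>0$. The truck then becomes idle in a state drawn from $P_k(\cdot\mid x,a)$.

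We make two assumptions.

- **Waiting.** An idle truck keeps its state until it acts. Clock renewal is a solo move.
- **Communication.** Each state of a truck can be reached from each other state with positive probability under some sequence of actions.

The *width* is the largest number of load types feasible in one state. Throughout, $d\ge3$ is an integer upper bound on the width. The total number of types may be far larger.

### 2.2 Joint control problem

An arriving load is either rejected or assigned at once to one idle truck that can serve it. Solo moves may start at any time. Policies do not see the future. Let $V^\pi$ be the limit superior of expected reward per unit time, and let $V^\star=\sup_\pi V^\pi$.

### 2.3 Lagrangian per-resource decomposition

For action rates $u_k(x,a)\ge0$, define

$$z_k(x)=\max_\ell\frac{u_k(x,\ell)}{\Lambda_\ell},\qquad \iota_k=\sum_x z_k(x),$$

where infeasible actions have rate zero. A truck must spend at least a fraction $z_k(x)$ of its time waiting in $x$ to see that many loads. We call $\iota_k$ its *waiting share*. The rates form a *plan* if

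$$\sum_a u_k(x,a)=\sum_{x',a}u_k(x',a)P_k(x\mid x',a)\quad\text{for all }k,x,\tag{1}$$

$$\iota_k+\sum_{x,a}u_k(x,a)\tau_k(x,a)\le1\quad\text{for all }k,\tag{2}$$

$$\sum_{k,x}u_k(x,\ell)\le\Lambda_\ell\quad\text{for all }\ell.\tag{3}$$

Put $\mathrm{val}_k(u)=\sum_{x,a}u_k(x,a)r_k(x,a)$ and $\mathrm{val}(u)=\sum_k\mathrm{val}_k(u)$. The largest value $L$ of a plan is the optimum of a linear program of polynomial size. Only (3) links the trucks. Dualizing it gives

$$L=\min_{\lambda\ge0}\Big[\sum_\ell\Lambda_\ell\lambda_\ell+\sum_kV^k_\lambda\Big],$$

where $V^k_\lambda$ is truck $k$'s optimum under (1)–(2) when it pays $\lambda_\ell$ for each type-$\ell$ load.

**Lemma 1 (Validity).** $V^\star\le L$.

*Proof.* Fix a policy, and divide its expected action counts on $[0,T]$ by $T$. These rates are bounded because trips have positive length. Entries to and exits from a state differ by at most one, which gives (1) up to $O(1/T)$. The expected number of type-$\ell$ arrivals that find truck $k$ idle in $x$ is $\Lambda_\ell$ times its expected idle time there. This gives (2) up to $O(1/T)$. Constraint (3) holds because each load is served at most once. So every limit point as $T\to\infty$ is a plan. ∎

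For $\iota\in(0,1]$, let $\Gamma(\iota,d)$ be the supremum of $\mathrm{val}(u)/V^\star$ over instances of width at most $d$ and plans of positive value with all $\iota_k\le\iota$. Thus $\Gamma(1,d)$ is the worst value of $L/V^\star$.

**Remark 1 (The benchmark).** Chandrasekaran (2026) relaxes the hindsight problem on a realized path. No guarantee in terms of $d$ is possible against hindsight. Take one truck and a hub joined to $n$ spokes by unit-time solo moves. Each spoke offers unit-time, unit-reward loads to the hub at rate $1/n$. The width is one and $V^\star\le1/n$, but a clairvoyant earns at rate at least $1/3$. We therefore certify against the best policy that does not see the future.

## 3 The Stack Policy

### 3.1 Offline tables

Start from a plan $u$ with waiting shares at most $\iota$. Leave every truck with $\mathrm{val}_k(u)\le0$ idle forever, and drop it from the notation.

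Let $u^0$ be a small multiple of the stationary action frequencies obtained when each truck picks its actions uniformly at random. By communication, $u^0$ is positive on all available actions. For a small enough multiple, it is a plan with shares at most $\iota$ and with (2) strict. Mix a little of $u^0$ into $u$. The constraints are convex, so at an arbitrarily small loss of value we may assume that all available actions have positive rate, (2) is strict, and every $\mathrm{val}_k(u)>0$.

Set $q_k(x,\ell)=u_k(x,\ell)/(\Lambda_\ell z_k(x))\in(0,1]$ for feasible $\ell$, and $q_k(x,\ell)=0$ otherwise. Put $\rho_{k\ell}=\sum_xz_k(x)q_k(x,\ell)$. Then

$$\sum_k\rho_{k\ell}\le1,\qquad\sum_\ell\rho_{k\ell}\le\iota d.\tag{4}$$

The policy has three parameters: an integer $m\ge2$, a real $p\ge m$, and a real $A\ge1+(p-1)\iota$. Define

$$c=\prod_{i=1}^{m-1}\frac p{p-i}.$$

Choose the mean pause $t_k$ of truck $k$ so that

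$$\sum_{x,a}u_k(x,a)\big(t_k+\tau_k(x,a)\big)+p\,\iota_k=A.\tag{5}$$

Since (2) is strict, $t_k>0$.

### 3.2 The yard

Trucks that want a load are kept in a list called the *yard*. It is only bookkeeping, and no truck moves to join it. Each truck in the yard is either *free* or in the ordered *stack* of one load type that it can serve. **Every stack is empty or has height at least $m$.** A configuration $y$ records the trucks in the yard, their states $x_j$, and their places. Only states with $z_j(x_j)>0$ occur.

Fix a type $\ell$ whose stack is empty in $y$, and abbreviate $q_j=q_j(x_j,\ell)$. Define

$$Q(y)=\sum_{j\text{ free}}q_j,\qquad E(y)=\sum_{(j_1,\dots,j_{m-1})}q_{j_1}\cdots q_{j_{m-1}},\qquad F(y)=\frac{c\,E(y)}{p^{m-1}}.$$

The middle sum runs over ordered lists of distinct free trucks. For a truck $k$ outside $y$ with $q_k>0$, put

$$\varphi_k(y)=\min\Big\{\frac p{Q(y)+q_k},\ \frac1{1+F(y)}\Big\}.$$

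### 3.3 Policy

*Step 1: pause and draw.* At time zero and after each trip, truck $k$ pauses for an exponential time of mean $t_k$. It then draws an action $a$ with probability proportional to $u_k(x,a)$. A solo move starts at once. If $a$ is a load type $\ell$, the truck enters the yard with *ticket* $\ell$.

*Step 2: enter the yard.* Let the current configuration be $y$.

- If stack $\ell$ is nonempty, $k$ goes on top.
- If it is empty, $k$ becomes free with probability $\varphi_k(y)$ and forgets its ticket. Otherwise, draw a list of $m-1$ free trucks with probability $q_{j_1}\cdots q_{j_{m-1}}/E(y)$. They form stack $\ell$ in that order, with $k$ on top.

*Step 3: answer a tender.* A load of type $\ell$ arrives in configuration $y'$.

- If stack $\ell$ has height above $m$, its top truck takes the load.
- If the height is $m$, let $k$ be the top truck. Let $y$ result from removing $k$ and freeing the rest of this stack. With probability $(1-\varphi_k(y))/F(y)$, truck $k$ takes the load and the yard becomes $y$.
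- If the stack is empty, each free truck $k$ with $q_k>0$ is the one chosen with probability $q_k\varphi_k(y'-k)/p$.

With the remaining probability, the load is rejected and nothing changes.

Steps 2 and 3 each take $O(Km)$ arithmetic operations. Indeed, $E/(m-1)!$ is an elementary symmetric polynomial, and its usual recursion also samples the list. In the last case, one first draws $k$ in proportion to $q_k$ and then evaluates a single $\varphi_k$.

## 4 Certified Gaps

**Theorem 1 (Guarantee).** *Let $\theta=\iota\ln d$. There is a number $B(\iota,d)$ with the following property. For every instance of width at most $d$, every plan $u$ with waiting shares at most $\iota$, and every $\eta>0$, a stack policy satisfies*

$$V^\pi\ge\mathrm{val}(u)/B(\iota,d)-\eta$$

*from every initial state. Moreover:*

*(a) $B(1,d)\le p+3dp^2/p!$ for every integer $p\ge2$. Hence $B(1,d)\le(1+o(1))\ln d/\ln\ln d$.*

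*(b) $B(\iota,d)=O(1+\theta)$, and $B(\iota,d)\le(1+o(1))\,\theta/\ln\theta$ as $\theta\to\infty$.*

*(c) $B(\iota,d)\le1+8\theta^{1/3}$ whenever $\theta\le1/16$.*

In particular $\Gamma\le B$. The proof rests on a weight for yard configurations:

$$w(y)=\prod_{j\text{ free}}p\,z_j(x_j)\ \prod_{\ell:\ \text{stack nonempty}}\Big(c\prod_{j\in\text{stack }\ell}z_j(x_j)\,q_j(x_j,\ell)\Big).$$

**Lemma 2 (The yard is reversible).** *The probabilities in Steps 2 and 3 are well defined. Suppose that truck $k$, in state $x$ with ticket $\ell$, turns $y$ into $y'$ with probability $I$. Let $J$ be the probability that a type-$\ell$ arrival in $y'$ is given to $k$ and leaves $y$. Then*

$$w(y')\,J=z_k(x)\,q_k(x,\ell)\,w(y)\,I.\tag{6}$$

*Every assignment in Step 3 reverses such an entry.*

*Proof. Step 1 (a crowd can form a stack).* Suppose $Q(y)>p-1$. After $i$ free trucks have been listed, the remaining $q_j$ sum to more than $p-1-i$, since each is at most one. Hence $E(y)\ge(p-1)\cdots(p-m+1)$, that is, $F(y)\ge1$.

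*Step 2 (the probabilities are valid).* We claim that $1-\varphi_k\le F$. This is clear if $\varphi_k=1/(1+F)$. Otherwise $p/(Q+q_k)<1$, so $Q>p-1$ and Step 1 applies.

Thus a list is drawn only when $E>0$. At height $m$ we have $F(y)>0$, so the acceptance probability lies in $(0,1]$. At an empty stack, $q_k\varphi_k(y'-k)/p\le q_k/Q(y')$, so the probabilities sum to at most one.

*Step 3 (the identity).* The three kinds of assignment undo the three kinds of entry. Write $z=z_k(x)$ and $\Pi=q_{j_1}\cdots q_{j_{m-1}}$.

| Entry | $w(y')/w(y)$ | $I$ | $J$ |
|---|---|---|---|
| Join a stack | $zq_k$ | $1$ | $1$ |
| Form a stack | $zq_k\,c\,\Pi/p^{m-1}$ | $(1-\varphi_k)\Pi/E$ | $(1-\varphi_k)/F$ |
| Become free | $pz$ | $\varphi_k$ | $q_k\varphi_k/p$ |

Each row satisfies (6). ∎

A truck outside the yard is pausing or traveling. Let $\nu_k$ put mass $t_k\sum_au_k(x,a)$ on pausing in $x$. Let it put density $u_k(x,a)$ on being $s$ time units into trip $(x,a)$, for $0\le s<\tau_k(x,a)$. On fleet states, define

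$$\nu=w(y)\prod_{k\notin y}\nu_k.$$

Let $H$ be its total mass. Let $H_{-S}$ be the same quantity for the fleet without the trucks in $S$.

**Lemma 3 (Product form).** *From every initial state, truck $k$ takes each action $(x,a)$ at long-run rate $\alpha_ku_k(x,a)$, where $\alpha_k=H_{-k}/H$.*

*Proof. Step 1 (balance).* Fix truck $k$ and the states of the other trucks outside the yard, and omit their common factor. Three pairs of mass flows cancel under $\nu$.

- In configuration $y$, pauses of $k$ in $x$ end at rate $w(y)\sum_au_k(x,a)$. By (1), trips of $k$ end in $x$ at the same rate.
- Trip $(x,a)$ keeps its density if it starts at rate $w(y)u_k(x,a)$. For a solo move, this is the rate at which it is drawn. For a load, (6) gives the rate $\Lambda_\ell\sum_{y'}w(y')J=u_k(x,\ell)w(y)\sum_{y'}I=u_k(x,\ell)w(y)$.
- A configuration $y'$ containing $k$ gains mass at rate $u_k(x,\ell)w(y)I$ from entries of $k$ with ticket $\ell$. It loses mass at rate $\Lambda_\ell w(y')J$ when $k$ takes a type-$\ell$ load. These agree by (6).

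*Step 2 (invariance).* Let $\mathsf P_h$ be the fleet's transition kernel over a time $h$ shorter than every trip. An event is an arrival, the end of a pause, or the end of a trip. Rates and densities are bounded, so histories with two or more events have $\nu$-mass $O(h^2)$.

Where all trip ages are at least $h$, the first-order changes in density cancel by Step 1. Where exactly one age is below $h$, Step 1 restores the density up to $O(h)$, on a set of measure $O(h)$. The remaining states have mass $O(h^2)$. Thus $\|\nu\mathsf P_h-\nu\|_{\rm TV}=O(h^2)$. Markov kernels contract this norm, so $\|\nu\mathsf P_T-\nu\|_{\rm TV}\le n\cdot O((T/n)^2)\to0$. Hence $\nu$ is invariant.

*Step 3 (convergence).* From any state, suppose that no pause ends for a while. At most $K$ suitable arrivals can empty the yard, stacks first. Each succeeds with probability bounded below, since there are finitely many configurations. After the longest trip length, all trucks are pausing.

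By communication, the trucks can then move one at a time to fixed target states and pause there. So one fixed fleet state is occupied at one fixed time with probability bounded below, uniformly in the start. This is Doeblin's condition, and the law of the fleet converges to $\nu/H$.

*Step 4 (rates).* Under $\nu/H$, truck $k$ is on trip $(x,a)$ with probability $u_k(x,a)\tau_k(x,a)H_{-k}/H$. Divide by the trip's length. ∎

**Lemma 4 (Slowdown).** *For every truck $k$,*

$$\frac1{\alpha_k}\le A+\iota d\,c\,A^{1-m}\Big(\frac{mA}{A-1}+\frac A{(A-1)^2}\Big).\tag{7}$$

*Proof. Step 1 (outside the stacks).* By (5), a truck's pausing, traveling and free states have total weight $A$. This factor does not depend on the other trucks. So the states in which $k$ is in no stack have mass $AH_{-k}$. For the same reason, for any set $S$ of other trucks,

$$H_{-k}\ge A^{|S|}H_{-(S\cup\{k\})}.$$

*Step 2 (inside a stack).* Suppose $k$ is in stack $\ell$, of height $n$. It has $n$ possible positions. Let $S$ range over ordered lists of the other $n-1$ members. Summing over the members' states bounds the mass of this event by

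$$nc\,\rho_{k\ell}\sum_S\Big(\prod_{j\in S}\rho_{j\ell}\Big)H_{-(S\cup\{k\})}\le nc\,\rho_{k\ell}\,A^{1-n}H_{-k}.$$

Here we used Step 1 and the first part of (4).

*Step 3 (sum).* The second part of (4) gives $H/H_{-k}\le A+\iota d\,c\sum_{n\ge m}nA^{1-n}$, which is (7). ∎

*Proof of Theorem 1.* Let $B(\iota,d)$ be the infimum of the right side of (7) over admissible $(m,p,A)$. Lemma 3 gives $V^\pi=\sum_k\alpha_k\mathrm{val}_k(u)$, and every $\mathrm{val}_k(u)$ is positive. The guarantee follows, with $\eta$ absorbing the infimum and the perturbation of §3.1. It remains to choose the parameters.

*Step 1 (part (a)).* Take $m=p=A$. Then $c=p^p/p!$ and the bracket in (7) is at most $3p$. This gives the stated bound. The least $p$ with $(p-2)!\ge d$ makes it at most $p+6$. By Stirling's formula, this $p$ is $(1+o(1))\ln d/\ln\ln d$.

*Step 2 (part (b)).* Take $m=p$ and $A=1+p\iota$. We have $c=p^p/p!\le e^{p-1}$. If $A\ge2$, the bracket is again at most $3p$, so

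$$B\le A\big(1+3d(e/A)^{p-1}\big).$$

The choice $p=1+\lceil\ln d+e^2/\iota\rceil$ gives $B\le4A=O(1+\theta)$.

For the sharp bound, fix $\varepsilon>0$ and take $p=1+\lceil(1+\varepsilon)\ln d/\ln\theta\rceil$. Then $A=(1+\varepsilon)\theta/\ln\theta+O(1)$ and $\ln(A/e)=(1-o(1))\ln\theta$. Hence $d(e/A)^{p-1}\le d^{-\varepsilon+o(1)}$, which tends to zero because $d\ge e^\theta$. Let $\varepsilon\to0$.

*Step 3 (part (c)).* Take

$$\varepsilon=(16\theta)^{1/3}\le1,\qquad A=1+\varepsilon,\qquad p=\varepsilon/\iota,\qquad m=1+\lceil\varepsilon p/4\rceil.$$

Then $\varepsilon p\ge\varepsilon^2p=16\ln d\ge16$. So $m-1\le\varepsilon p/3$ and $m\le\varepsilon p/2$. Each of the $m-1$ factors of $cA^{1-m}$ is at most

$$\frac1{(1-\varepsilon/3)(1+\varepsilon)}\le\frac1{1+\varepsilon/3}\le e^{-\varepsilon/4}.$$

Thus $cA^{1-m}\le e^{-\varepsilon^2p/16}=1/d$. The bracket is at most $2m/\varepsilon+2/\varepsilon^2\le2p$. Therefore $B\le1+3\varepsilon\le1+8\theta^{1/3}$. ∎

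**Remark 2 (Proportional scaling).** Suppose the trucks are identical and there are $N$ load types. Average an optimal plan over the trucks. Then $\iota_k\le\sum_\ell\rho_{k\ell}\le N/K$. So the policy is asymptotically optimal whenever $N\ln d=o(K)$. This includes the critical regime and any number of clock states.

## 5 Limits of the Relaxation

**Theorem 2 (Matching gaps).** *Let $\theta=\iota\ln d$.*

*(a) $\Gamma(\iota,d)\ge G$ for every positive integer $G$ with $(G+1)\ln(eG)\le\theta$. Hence $\Gamma(\iota,d)=(1+o(1))\,\theta/\ln\theta$ as $\theta\to\infty$.*

*(b) There is $\theta_0>0$ such that $\Gamma(\iota,d)\ge1+\theta^{1/3}/108$ whenever $\theta\le\theta_0$ and $d\ge\iota^{-3}$.*

*Both lower bounds hold with identical trucks, deterministic transitions and rewards in $\{0,1\}$.*

Since $\Gamma$ is nondecreasing in $\iota$, the two theorems give an exact criterion: as $d\to\infty$, $\Gamma(\iota,d)\to1$ if and only if $\iota\ln d\to0$.

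**Shift instances.** All types have rate one. Each truck has a *menu* of *bundles*, which are nonempty sets of at most $d$ types. Fix $R>0$ and $\delta\in(0,1/2)$, and put

$$b=\lceil4d/\delta^2\rceil,\qquad W=b\lceil2K/\delta\rceil.$$

A truck that is *off* picks a bundle $C$ from its menu and takes a solo rest of length $RW$. It then works a shift with one counter for each $\ell\in C$, all starting at zero.

A type in $C$ is feasible if its counter is below $b$. Serving it takes time $\delta/(4d)$ and raises its counter by one. If all counters are then positive, all drop by one and the truck earns $1$. We call this a *round*. After $W$ rounds the truck is off again. We keep only the states reachable from off, so communication holds. For fixed $d$ and $\delta$, the size is polynomial in $K$ and the menu sizes.

The *roster* $\mathbf C_t$ lists the trucks that are on shift just before time $t$, with their bundles. A truck leaves the roster when it accepts its last load. Define

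$$\mathrm{pack}(\mathbf C)=\max\Big\{\sum_{k\in\mathbf C}\sigma_k:\ \sigma\ge0,\ \sum_{k:\,\ell\in C_k}\sigma_k\le1\text{ for all }\ell\Big\}.$$

**Lemma 5 (Shifts simulate packing).**

*(a) Let each truck draw its bundle from some distribution on its menu. Suppose $0<\omega\le1/(1+R)$ and $\omega\sum_k\Pr(\ell\in C_k)\le1$ for all $\ell$. Then some plan has waiting shares at most $\omega$ and value $K\omega/(1+\delta)$.*

*(b) If the trucks can choose pairwise disjoint bundles, then $V^\star\ge K/(1+\delta+R)$.*

*(c) Under any policy, the expected reward $Y_T$ on $[0,T]$ satisfies*

$$(1-\delta)Y_T\le\mathbb E\!\int_0^T\!\mathrm{pack}(\mathbf C_t)\,dt+O(1),\qquad\mathbb E\!\int_0^T\!|\mathbf C_t|\,dt\le KT-RY_T+O(1).$$

*The $O(1)$ terms do not depend on $T$.*

*Proof. Step 1 (a lone truck).* Let one truck accept every feasible load. Once each type in its bundle has arrived $b$ times while it was idle, it has completed $b$ more rounds or ended its shift. Suppose not, and take a type whose counter is now zero. Fewer than $b$ loads of that type were accepted, so one was refused at counter value $b$. Falling from $b$ to zero takes $b$ rounds, a contradiction.

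The idle time needed for these arrivals is a maximum of at most $d$ variables with mean and variance $b$. Its mean is at most $b+\sqrt{db}\le(1+\delta/2)b$. A shift has at most $d(W+b)\le2dW$ loads, which take time at most $\delta W/2$. So a shift lasts at most $(1+\delta)W$ in expectation. This proves (b).

*Step 2 (the plan).* Take the expected action counts of one rest and one lone shift. Multiply them by $\omega/((1+\delta)W)$. A full cycle satisfies (1). Since rates are one, each feasible type is taken in state $x$ as often, in expectation, as the idle time spent in $x$. So the waiting share is at most $\omega$, and truck $k$ uses type $\ell$ at rate at most $\omega\Pr(\ell\in C_k)$. The left side of (2) is at most $\omega(1+R)$. This proves (a).

*Step 3 (any policy).* Consider a maximal interval with constant roster. By LP duality, there are prices $\lambda\ge0$ of total $\mathrm{pack}(\mathbf C)$ that give each rostered bundle price at least one. Let truck $k$ accept $N_{k\ell}$ loads of type $\ell$ in the interval. Its number of rounds is at most

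$$b+\min_{\ell\in C_k}N_{k\ell}\le b+\sum_\ell\lambda_\ell N_{k\ell}.$$

So the interval's reward is at most $Kb$ plus the total price of its arrivals. The prices are predictable, so the expected total price on $[0,T]$ is $\mathbb E\int_0^T\mathrm{pack}(\mathbf C_t)\,dt$. The expected number of intervals is at most $2Y_T/W+O(1)$, and $2Kb/W\le\delta$. This gives the first inequality. The second holds because a truck rests for time $RW$ after every $W$ rounds. ∎

*Proof of Theorem 2(a). Step 1 (instance).* Let $K=\lfloor G/\iota\rfloor+1$. The load types are the $K$-element subsets of $\{1,\dots,GK\}$. Bundle $i$ consists of the subsets that contain $i$. Every menu contains all $GK$ bundles. Since $K\le(G+1)/\iota$, the width is at most $\binom{GK}K\le(eG)^K\le d$.

*Step 2 (plan).* Take $\omega=G/K<\iota$ and $R=1/\omega-1$. Each type lies in a fraction $1/G$ of the bundles. With uniform draws, Lemma 5(a) gives a plan of value $G/(1+\delta)$.

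*Step 3 (optimum).* Any $K$ bundles share a type. So every roster has $\mathrm{pack}\le1$, and Lemma 5(c) gives $V^\star\le1/(1-\delta)$. Let $\delta\to0$. The matching upper bound is Theorem 1(b). ∎

Part (b) is proved in Appendix A.

## 6 Limits of Efficient Certificates

**Theorem 3 (Approximation threshold).** *For every $\varepsilon>0$ and every sufficiently large fixed $d$, it is NP-hard to approximate $V^\star$ within a factor $(1-\varepsilon)\ln d/\ln\ln d$ on explicitly given instances of width at most $d$.*

We use the following standard result. A *label cover* instance is a bipartite graph in which each edge carries a map from left labels to right labels. A labeling of the vertices satisfies an edge if that map sends the left endpoint's label to the right endpoint's label.

**Fact** (Arora et al., 1998; Raz, 1998; in the regular form of Feige, 1998). *There is $\gamma<1$ such that, for every fixed $t$, it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\gamma^t$ of the edges. The graph is simple, with left degree $3^t$ and right degree $5^t$. There are $7^t$ left labels and $2^t$ right labels.*

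*Proof of Theorem 3.* Fix a large integer $h$. Choose $t=O(\ln h)$ with $\gamma^t\le h^{-4}$ and $2^t\ge h$.

*Step 1 (groups).* The trucks are the left vertices. Identify the neighbors of each right vertex $v$ with the field of size $5^t$, and fix distinct field elements $e_1,\dots,e_h$. For every $a$ and every $a'\ne0$, the tuple $(a+a'e_i)_{i\le h}$ is a *group* at $v$. Its members are distinct. In a random group at $v$, any two positions hold a uniform ordered pair of distinct neighbors. Every truck lies in the same number of groups.

*Step 2 (maps).* We need a family $\mathcal G$ of maps from right labels to $\{1,\dots,h\}$ such that, for any distinct labels $\xi_1,\dots,\xi_h$, some $g\in\mathcal G$ has $g(\xi_i)=i$ for all $i$. A family of $th^{h+1}$ random maps fails with probability at most $2^{th}e^{-th}<1$. So such a family exists. Its size is constant, and exhaustive search finds it.

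*Step 3 (instance).* Create one load type for each pair of a group and a map $g\in\mathcal G$. A truck has one bundle for each left label, defined as follows. Suppose the truck holds position $i$ in a group at $v$, and the label maps to $\xi$ on its edge to $v$. Then the bundle contains that group's types with $g(\xi)=i$.

Bundles are nonempty and have size at most $3^t\,25^t\,th^{h+1}=h^{h+O(1)}$. Form the shift instance with $R=\delta=1/h$. It has polynomial size.

*Step 4 (satisfiable case).* Choose bundles by a satisfying labeling. All members of a group map to the same label $\xi$. So the group's type $g$ belongs only to the member in position $g(\xi)$. The bundles are disjoint, and Lemma 5(b) gives $V^\star\ge K/(1+2/h)$.

*Step 5 (unsatisfiable case).* Extend any roster to a labeling of all trucks. At a right vertex, the chance that two distinct random neighbors map to the same label is at most the share of the most common label. These shares average at most $h^{-4}$, since we could give each right vertex its most common label. So at most a fraction $h^{-2}$ of the groups contain two members that agree.

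In every other group, Step 2 gives a type shared by all $h$ bundles. Take feasible weights $\sigma$ for the roster, with $\sigma_k=0$ off the roster. Such a group has total weight at most one, and any group has total weight at most $h$. Averaging over groups gives

$$\frac hK\sum_k\sigma_k\le1+\frac1h.$$

By Lemma 5(c), $V^\star\le(1+O(1/h))K/h$.

*Step 6 (conclude).* The two cases differ by a factor $(1-o(1))h$. Given $d$, take the largest $h$ whose width bound $h^{h+O(1)}$ is at most $d$. Then $h=(1+o(1))\ln d/\ln\ln d$. ∎

## 7 Discussion

**Tighter bounds.** Added constraints or richer duals may help greatly on a given benchmark. By Theorem 3, they cannot improve the leading term of the worst-case gap while remaining computable in polynomial time, unless P = NP. One price per load type already attains that term.

**Busy fleets are easy to certify.** A plan that keeps its trucks moving has a small waiting share, and Theorem 1(c) then applies at any fleet size. So a shortage of trucks does not by itself cause a large gap. A large gap needs trucks that spend substantial time waiting on many load types at once.

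**Beyond freight.** The weight $w$ applies to other weakly coupled systems whose components can be slowed, even when one component uses several budgets at the same time.

**Proposition 1 (From average to pointwise constraints).** *Take $K$ irreducible finite continuous-time Markov chains with stationary laws $z_k$. When run at speed $\sigma$ in state $x$, chain $k$ uses $\sigma q_k(x,\ell)$ of a unit budget $\ell$. Suppose that $q_k\in[0,1]$, that each state uses at most $d$ budgets, and that $\sum_{k,x}z_k(x)q_k(x,\ell)\le1$ for all $\ell$.*

*Then there are speeds $\sigma_k(x_1,\dots,x_K)\in(0,1]$ that respect every budget in every joint state and give each chain long-run average speed at least $(1-o(1))\ln\ln d/\ln d$.*

*Proof.* Take $m=p=A$ as in Theorem 1(a). For any set of chains with given states, sum $w(y)$ over the configurations with exactly those members and states. Divide by $\prod_j z_j(x_j)$ and call the result $\Phi$. Set $\sigma_k(x)=\Phi(x_{-k})/\Phi(x)$. This is at most $1/p$, since $k$ may be added as a free member.

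Summing (6) over $k$ and $y'$ gives $\sum_kq_k(x_k,\ell)\Phi(x_{-k})\le\Phi(x)$. So the budgets hold. The product $\sigma_k(x)\Phi(x)$ does not depend on $x_k$, so $\Phi(x)\prod_jz_j(x_j)$ is invariant. The mean speed of chain $k$ is therefore $H_{-k}/H$, with all members in the yard. Each has weight $A=p$ outside the stacks, so the proof of Lemma 4 applies with $\iota=1$. ∎

## 8 Limitations

The results concern stationary demand and long-run averages. We do not bound the time needed to reach steady state, and we do not treat the finite-horizon hourly schedule of Chandrasekaran (2026). The guarantee needs idle trucks to keep their state, so it does not cover clocks that run down during a wait.

The hard instances give each truck up to $d$ counters, and hence exponentially many states in $d$. Special clock rules, such as two hours-of-service clocks, may allow a smaller gap. Finally, the policy pauses and rejects loads on purpose to secure its worst-case guarantee. We have not tested it empirically.

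## 9 Conclusion

In steady state, the worst-case gap of the Lagrangian certificate for relocating, clock-constrained resources is $(1+o(1))\ln d/\ln\ln d$. A real-time policy attains this factor, and no efficient certificate improves its leading constant unless P = NP. As the width grows, the worst-case relative gap vanishes exactly when $\iota\ln d$ does.

## Appendix A. Completing the Proof of Theorem 2: the Cube-Root Gap

We build bundles that pack well only when many trucks are on shift. Keeping that many trucks on shift leaves too little time for their rests.

Take $\theta_0$ small. Since $\iota\le\theta$, the share $\iota$ is then small and $d\ge\iota^{-3}$ is large. Put

$$h=\lceil\theta^{-2/3}\rceil,\qquad t=\lfloor(\ln d)/5\rfloor,\qquad n=th,\qquad\varepsilon=\frac1{6\sqrt h},\qquad M=\lceil288\,\varepsilon^{-2}\ln(8d)\rceil.$$

Then

$$\frac{\theta^{1/3}}9\le\varepsilon\le\frac{\theta^{1/3}}6,\qquad\frac{\theta^{1/3}}{10\iota}\le n\le\frac1\iota.\tag{8}$$

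**Lemma 6 (Sparse mixtures are unbalanced).** *There are vectors $s_1,\dots,s_d\in\{-1,1\}^M$ such that:*

*(i) the mean entry of each $s_j$ has absolute value at most $\varepsilon/12$;*

*(ii) every probability vector $\sigma$ with at most $n$ nonzero entries has $\sigma\cdot s_j\ge2\varepsilon$ for some $j$.*

*Proof.* Choose all signs independently and uniformly.

*Step 1 (balance).* By Hoeffding's inequality, (i) fails with probability at most $2d\exp(-M\varepsilon^2/288)\le1/4$.

*Step 2 (one mixture).* Split the support of $\sigma$ into at most $t$ blocks of size at most $h$. On a block $D$, the sum $X=\sum_{i\in D}\sigma_is_j(i)$ is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality shows that, with probability at least $3/32$,

$$X\ge\frac{\|\sigma_D\|_2}2\ge\frac{\|\sigma_D\|_1}{2\sqrt h}.$$

The blocks are independent, so $\Pr(\sigma\cdot s_j\ge3\varepsilon)\ge(3/32)^t\ge d^{-1/2}$. Hence no $j$ reaches $3\varepsilon$ with probability at most $e^{-\sqrt d}\le\exp(-\iota^{-3/2})$.

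*Step 3 (all mixtures).* Each $\sigma$ is within $\ell_1$-distance $\varepsilon$ of a probability vector with no larger support whose entries are multiples of $1/\lceil n/\varepsilon\rceil$. Both $M$ and $n/\varepsilon$ are at most polynomial in $1/\iota$. So the number of these vectors is at most

$$\big(M(\lceil n/\varepsilon\rceil+1)\big)^n=\exp\big(O(\iota^{-1}\ln(1/\iota))\big).$$

For small $\iota$, a union bound shows that (ii) fails with probability below $1/4$. ∎

*Proof of Theorem 2(b). Step 1 (instance).* The types are $(j,+1)$ and $(j,-1)$ for $j\le d$. For $i\le M$, bundle $i$ is $\{(j,s_j(i)):j\le d\}$. Take $K=\lceil2/\iota\rceil$ trucks, each with all $M$ bundles, and $R=K/2$.

*Step 2 (plan).* By (i), each type lies in at most a fraction $(1+\varepsilon/12)/2$ of the bundles. Take

$$\omega=\frac2{K(1+\varepsilon/12)}\le\iota.$$

For small $\theta_0$ we have $2/K\le\theta\le\varepsilon/12$, so $\omega(1+R)\le1$. Lemma 5(a) gives a plan of value $2/((1+\varepsilon/12)(1+\delta))$.

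*Step 3 (rosters).* Every bundle contains $(1,+1)$ or $(1,-1)$, so $\mathrm{pack}\le2$ always. Now take a roster of at most $n$ trucks, with feasible weights of total $f>0$. Merge equal bundles and normalize to get a probability vector $\sigma$. Type $(j,+1)$ carries weight $f(1+\sigma\cdot s_j)/2\le1$. By (ii), $f\le2/(1+2\varepsilon)\le2(1-\varepsilon)$.

*Step 4 (optimum).* Suppose a policy has $Y_T/T\to2(1-g)$ along some sequence of horizons. By the second inequality of Lemma 5(c), the average roster size is at most $Kg$ in the limit. So the roster has more than $n$ trucks for at most a fraction $Kg/n$ of the time. The first inequality then gives

$$(1-\delta)(1-g)\le1-\varepsilon+\frac{\varepsilon K}n\,g\le1-\varepsilon+5g,$$

using (8) and $K\le3/\iota$. Hence $g\ge(\varepsilon-\delta)/6$.

*Step 5 (conclude).* Letting $\delta\to0$,

$$\Gamma(\iota,d)\ge\frac1{(1+\varepsilon/12)(1-\varepsilon/6)}\ge1+\frac\varepsilon{12}\ge1+\frac{\theta^{1/3}}{108}.\qquad∎$$

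## References

- D. Adelman and A. Mersereau (2008). Relaxations of weakly coupled stochastic dynamic programs. *Operations Research* 56.
- M. R. Aminian, R. Niazadeh and P. Nuti (2026). Stationary online contention resolution schemes: theory and applications to Bayesian online resource allocation. arXiv:2603.21532.
- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45.
- S. Banerjee, D. Freund and T. Lykouris (2022). Pricing and optimization in shared vehicle systems: an approximation framework. *Operations Research* 70.
- S. Bhattacharya, P. Chalermsook, K. Mehlhorn and A. Neumann (2013). New approximability results for the robust k-median problem. arXiv:1309.4602.
- T. Bonald and A. Proutière (2003). Insensitive bandwidth sharing in data networks. *Queueing Systems* 44.
- A. Chandrasekaran (2026). Certified-gap dual-price policies for real-time truckload bid acceptance with relocating, clock-constrained resources. arXiv:2607.16891.
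- A. N. Elmachtoub and J. Shi (2026). Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089.
- U. Feige (1998). A threshold of ln n for approximating set cover. *Journal of the ACM* 45.
- K. Gurushankar (2026). LAG: a mean-field optimal policy for online assignment with reusable resources. arXiv:2610.19038.
- J. Hawkins (2003). *A Lagrangian Decomposition Approach to Weakly Coupled Dynamic Optimization Problems and Its Applications.* PhD thesis, MIT.
- Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang (2026). Achieving an O(1/N) optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.
- F. P. Kelly (1979). *Reversibility and Stochastic Networks.* Wiley.
- P. Klein and N. E. Young (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing* 44.
- T. Leighton, S. Rao and A. Srinivasan (1998). Multicommodity flow and circuit switching. *Hawaii International Conference on System Sciences.*
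- D. Moshkovitz (2015). The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing* 11.
- P. Raghavan and C. D. Thompson (1987). Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7.
- R. Raz (1998). A parallel repetition theorem. *SIAM Journal on Computing* 27.
- D. Shah, N. S. Walton and Y. Zhong (2014). Optimal queue-size scaling in switched networks. *Annals of Applied Probability* 24.
- A. Waserhole and V. Jost (2016). Pricing in vehicle sharing systems: optimization in queuing networks with product forms. *EURO Journal on Transportation and Logistics* 5.
- X. Zhang, Y. Hong and W. Wang (2025). Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.
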